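# Full Bayesian RBF Networks with Jeffreys' Noise Prior: A Sharp Polynomial Rate for Reversible Jump MCMC

Claude

*Autonomous unpublished manuscript*

## Abstract

Andrieu, de Freitas and Doucet stated that reversible jump Markov chain Monte Carlo (MCMC) converges geometrically for their hierarchical radial basis function model. We determine how fast such a sampler can converge under the prior used in their experiments. Suppose that there are $d\ge2$ inputs and $N\ge(d+1)(3d+5)/(d-1)$ observations. Consider any sampler built from birth, death, split, merge and one-at-a-time update moves with bounded proposal densities. For almost every data set and initial point, its total variation error after $i$ iterations is at least $i^{-4/d-o(1)}$, so convergence is not geometric. For networks with one output, we show that a lazy sampler of this type has error $i^{-4/d+o(1)}$. The exponent is therefore sharp. The obstruction comes from networks that interpolate the data exactly.

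## 1 Introduction

Green (1995) introduced reversible jump MCMC to sample posterior distributions whose dimension is unknown [1]. Holmes and Mallick (1998) used it to infer the number of neurons in a radial basis function (RBF) network [2]. Andrieu, de Freitas and Doucet (2000) added a hierarchical prior, which makes the regularisation parameters random, and stated a geometric convergence theorem for the resulting chain [3]. More recently, Roodaki, Bect and Fleury (2011) corrected a birth ratio used in this line of work [4], and Qin (2023) gave conditions under which a trans-dimensional chain inherits geometric ergodicity from its within-model chains [5]. To our knowledge, the true rate of convergence for the model of [3] has not been determined.

The rate is decided by a degeneracy that is easy to dismiss. With Jeffreys' prior on the noise variance, the marginal likelihood is unbounded near networks that fit the data exactly. A companion paper observes that an exact fit is an event of measure zero [6]. This is true for fixed centres below saturation, but the sampler moves the centres. For almost every design, any response vector can be interpolated with about $2N/(d+1)$ neurons. When $d\ge2$, this is well below the limit $k_{\max}=N-d-1$ adopted in [3] for large $N$. Around each interpolating network, the posterior has a funnel of infinite depth.

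We establish two results, both for almost every data set with $d\ge2$ and $N$ above an explicit threshold. Firstly, with the hyper-prior of [3], no sampler using the standard moves with bounded proposal densities converges faster than $i^{-4/d}$, up to logarithms. This holds however the hyper-parameters are updated, and it concerns correctly implemented samplers, so it is unrelated to the error in [4]. Theorem 1 of [3] thus fails for these samplers under Jeffreys' prior. Secondly, for one output, a simple lazy sampler attains the exponent $4/d$.

Several ideas come from earlier work. Roberts and Tweedie (1996) showed that rejection probabilities approaching one preclude geometric convergence [7]. Funnels and thin ridges are known obstacles to random walk proposals [8,9]. Our lower bound is a conductance argument [10], and its interpolation step uses the doubling argument of Blekherman and Teitler (2015) [11]. The upper bound combines canonical paths [12], weak Poincaré inequalities [13,14] and regeneration [15]. Weak Poincaré inequalities for other Metropolis-within-Gibbs chains appear in [16]. To build our paths, we use the bi-Lipschitz triviality of subanalytic families, which originates with Mostowski and Parusiński, in the form given by Valette [17,18].

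## 2 Problem statement

The inputs are $x=(x_1,\dots,x_N)$, with $x_t\in\mathbb R^d$. There are $c$ outputs, with response vectors $y=(y_1,\dots,y_c)$, $y_\ell\in\mathbb R^N$. A network with $k$ centres $\mu=(\mu_1,\dots,\mu_k)$ describes the data by

$$y_\ell=D(\mu)\alpha_\ell+\sigma_\ell n_\ell,\qquad n_\ell\sim\mathcal N(0,I_N),$$

independently over $\ell$. The matrix $D=D(\mu)$ has $m=1+d+k$ columns, and its $t$-th row is

$$\big(1,\;x_t',\;\Phi(x_t-\mu_1),\dots,\Phi(x_t-\mu_k)\big).$$

The last $k$ entries of $\alpha_\ell$ are the amplitudes. The centres lie in a compact box $\Omega$ containing the inputs, and $0\le k\le k_{\max}=N-d-1$.

The basis function $\Phi(u)$ is one of $|u|$, $|u|^3$, $(|u|^2+\lambda^2)^{1/2}$ and $e^{-\lambda|u|^2}$, with $\lambda>0$ fixed. Each is locally Lipschitz, analytic away from the origin, and globally subanalytic on bounded boxes. Away from the origin, its distributional Fourier transform is a continuous function without zeros [19, Chapters 6 and 8].

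"Almost every data set" refers to Lebesgue measure on $(x,y)$. We write $A\lesssim B$ for $A\le CB$, and $A\asymp B$ when both directions hold, for numbers and for measures. The constants may depend on the model, the data and the sampler. Our asymptotics concern the number of iterations, with the data fixed.

## 3 Bayesian model and aims

We use the prior of [3], writing $a$ and $b$ for its constants $\alpha_{\delta^2}$ and $\beta_{\delta^2}$. The hyper-parameter $\Lambda$ has a proper Gamma distribution. Given $\Lambda$, the order $k$ is Poisson, truncated at $k_{\max}$, and the centres are independent and uniform on $\Omega$. For each output,

$$\alpha_\ell\sim\mathcal N(0,\sigma_\ell^2\delta_\ell^2I_m),\qquad \delta_\ell^2\sim\mathcal{IG}(a,b),\qquad p(\sigma_\ell)\propto1/\sigma_\ell ,$$

with $a,b>0$. The last factor is Jeffreys' prior, the choice $v_0=\gamma_0=0$ made in all the experiments of [3]. That paper fixes $a=2$.

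### 3.1 The marginal posterior

Let $\theta=(k,\mu,\Lambda,\delta)$ and let $p_0$ be its prior, which is proper. For a single response vector $v$, define

$$\Gamma=I_N+\delta^2DD',\qquad Q=v'\Gamma^{-1}v=\min_\alpha\big\{|v-D\alpha|^2+|\alpha|^2/\delta^2\big\},\tag{1}$$

$$L(\mu,\delta,v)=\int_0^\infty\mathcal N(v;0,\sigma^2\Gamma)\frac{d\sigma}{\sigma}\;\propto\;|\Gamma|^{-1/2}Q^{-N/2}.\tag{2}$$

The posterior $\pi$ is the normalisation of

$$\bar\pi_y(d\theta)=p_0(d\theta)\prod_{\ell=1}^cL(\mu,\delta_\ell,y_\ell),$$

which is equation (6) of [3]. On any shell $\mathcal S=\{v:1/R\le|v|\le R\}$, integrating over $\sigma$ first gives

$$\int_{\mathcal S}L(\mu,\delta,v)\,dv=2\log R.\tag{3}$$

Hence $\pi$ is proper for almost every $y$. We also write $\pi$ for its density, and for the joint posterior including $\sigma$ and $\alpha$.

### 3.2 The samplers

We consider the five moves described in [6]:

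- a *birth* adds a centre $u$;
- a *death* removes a centre;
- an *update* replaces $\mu_j$ by $u$;
- a *split* replaces $\mu_j$ by $\mu_j-u$ and $\mu_j+u$;
- a *merge* replaces two centres by their midpoint.

In each case $u\in\mathbb R^d$. A Markov kernel $K$ for $\theta$ is **admissible** if one iteration consists of $J$ steps with the following properties, for some finite $J$ and $M$.

1. If the iteration starts from $\pi$, the state after each step has law $\pi$.
2. In each step, the list of centres is unchanged or undergoes one of the five moves, up to relabelling. The hyper-parameters may change arbitrarily.
3. Given the past, a specified birth, update or split is carried out with $u\in B$ with probability at most $M\operatorname{vol}(B)$, for every Borel set $B$.

The proposals may depend on the data and on the state, and reversibility is not required. The class includes sweeps over all the centres, Langevin proposals for one centre with a fixed step size, and exact sampling of the hyper-parameters.

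Our aim is to find the best rate within this class. For the upper bound we use the following **reference sampler**. With probability $1/2$ it does nothing. Otherwise it performs two steps.

- **Move.** Choose a move type, and accept or reject it by Green's rule for $\pi$, with $(\Lambda,\delta)$ fixed. A birth inserts a uniform point of $\Omega$ at a uniform position in the list. Deaths and updates act on one uniformly chosen centre. The update proposal has a symmetric density, bounded above and away from zero on $\Omega\times\Omega$, such as a Gaussian random walk. The selection probabilities depend on $(k,\Lambda)$. For $\Lambda\in[1,2]$, those of birth, death and update are bounded away from zero whenever the move is possible. Splits with bounded densities, paired with merges, are optional.
- **Refresh.** Draw $(\sigma,\alpha)$ from its posterior given $\theta$. Then draw $(\Lambda,\delta)$ from its posterior given $(k,\mu,\sigma,\alpha)$.

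This sampler is admissible.

## 4 Polynomial convergence theorems

All results in this section assume that

$$d\ge2,\qquad N\ge\frac{(d+1)(3d+2a+1)}{d-1}.\tag{4}$$

**Theorem 1** *Assume (4). For almost every data set, every admissible $K$ and almost every initial point $\theta^{(0)}$, there is $C<\infty$ such that*

$$\big\|K^i(\theta^{(0)},\cdot)-\pi\big\|_{TV}\ \ge\ C^{-1}\,(i\log^4 i)^{-2a/d}$$

*for all sufficiently large $i$.* **Proof.** See Appendix A. ∎

**Theorem 2** *Assume (4), $c=1$ and $4a\le d(d+2)$. For almost every data set and almost every initial point, the reference sampler satisfies*

$$\big\|K^i(\theta^{(0)},\cdot)-\pi\big\|_{TV}=i^{-2a/d+o(1)}.$$

**Proof.** See Appendix B. ∎

For $a=2$, the condition $4a\le d(d+2)$ holds for every $d\ge2$.

The slow convergence also affects the estimate of the model order used in [3], namely $\hat p_P(j)=P^{-1}\sum_{i=1}^P\mathbb I\{k^{(i)}=j\}$. Put

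$$k_*=2\big(\lceil N/(d+1)\rceil-1\big).$$

**Corollary 1** *Assume (4). For almost every data set, every admissible chain started from $\pi$, every $j<k_*$ and all large $P$,*

$$\mathbb E\big(\hat p_P(j)-\pi(k=j)\big)^2\gtrsim(P\log^4P)^{-2a/d}.$$

*In particular, if $a=2$ and $d\ge5$, then $P\operatorname{Var}\hat p_P(j)\to\infty$.*

A vague proper prior on the noise also leads to slow mixing.

**Corollary 2** *Assume (4), and replace Jeffreys' prior by $\sigma_\ell^2\sim\mathcal{IG}(\epsilon/2,\epsilon/2)$. Let $K_\epsilon$ be admissible for the resulting posterior, with $J$ and $M$ independent of $\epsilon$. For almost every data set and all small $\epsilon$, the number of iterations needed to bring the total variation error below $1/2$ from every initial point is $\gtrsim\epsilon^{-d/2}/\log^2(1/\epsilon)$.*

Both corollaries are proved in Appendix A.

**Remark.** The proof of Theorem 1 uses property 3 only for balls. If a ball of radius $h$ has probability at most $Mh^{d_0}$, with $d_0>0$, the same proof gives the exponent $2a/d_0$. The split in [6] is written with a uniform scalar variable. Any $\pi$-invariant version in which $|u|$ is uniform is covered with $d_0=1$, so it is not geometrically convergent either.

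## 5 Demonstration: the robot arm setting

The benchmark in [3] has cubic basis functions, $N=200$, $d=c=2$ and $a=2$. Condition (4) requires only $N\ge33$. Suppose that the data are generated from the robot arm model, with the inputs drawn from a density. With probability one, each output can be interpolated by $k_*=132$ neurons, whereas $k_{\max}=197$. The error of every admissible sampler is then at least of order $i^{-2}(\log i)^{-8}$, whatever the value of $\beta_{\delta^2}$. If one coordinate of the arm is fitted on its own, the reference sampler has error $i^{-2+o(1)}$. Table 1 shows the effect of adding inputs.

Table 1: Sample size required by (4), and optimal exponent of $1/i$, for $a=2$ and one output.

| Inputs $d$ | 2 | 3 | 4 | 8 | 16 |
|---|---|---|---|---|---|
| Smallest $N$ | 33 | 28 | 29 | 38 | 61 |
| Exponent | 2 | 4/3 | 1 | 1/2 | 1/4 |

These statements do not contradict the test errors reported in [3]. Our constants depend on the data, and the posterior mass of the funnels may be far too small to notice in a practical run.

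## 6 Conclusions

Under Jeffreys' prior and condition (4), admissible samplers for the full Bayesian RBF model converge no faster than polynomially, for almost every data set. The exponent has a simple origin. The networks within distance $h$ of a given patch of interpolants have posterior mass about $h^{2a}$, and entering this set requires placing a centre in a region of volume about $h^d$. For one output and $4a\le d(d+2)$, no other feature of the posterior lowers the exponent.

We have not treated $d=1$, or the upper bound for several outputs. Proposals whose scale shrinks like $1/\delta$ have unbounded densities and fall outside Theorem 1. It remains open whether they can restore geometric convergence without a change of prior.

## Appendix A: Proof of the lower bounds

Write $F(\mu,\alpha)=D(\mu)\alpha$ and $m_*=k_*+d+1$. Since $k_*<2N/(d+1)$, condition (4) gives

$$N-m_*>2d+2a.\tag{5}$$

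In particular $2\le k_*<k_{\max}$.

### A.1 Exact interpolation

Extend $D(\mu)$ by the $kd$ columns formed from the partial derivatives of $\Phi$ at $x_t-\mu_j$. Call $(\mu,\alpha)$ *regular* if:

- its centres are interior to $\Omega$ and differ from the inputs;
- all its amplitudes are non-zero;
- every set of at most $N$ columns of the extended matrix is linearly independent.

The regular points form an open set. At such a point, the columns of the derivative $dF$ are non-zero multiples of those of the extended matrix.

**Lemma 1** *For almost every $x$, almost every $v\in\mathbb R^N$ equals $F(p)$ for a regular point $p$ with $k_*$ centres.*

**Proof.** Fix distinct centres. Suppose that $\sum_j(c_j+v_j\cdot\nabla)\Phi(\cdot-\mu_j)$ is affine. Take Fourier transforms and divide by $\hat\Phi$ away from the origin. The transform of $\sum_j(c_j+v_j\cdot\nabla)$ applied to point masses at the $\mu_j$ then vanishes, so all $c_j$ and $v_j$ are zero.

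The functions defining the extended matrix are therefore linearly independent. They are analytic on $\mathbb R^d\setminus\{\mu_1,\dots,\mu_k\}$, which is connected because $d\ge2$. Each square minor is thus a non-zero analytic function of the inputs, and vanishes only on a null set. By Fubini's theorem, for almost every $x$, almost every $(\mu,\alpha)$ is regular.

Take a regular point $p_1$ with $k_*/2$ centres. It has $(d+1)(k_*/2+1)\ge N$ parameters, so $F$ is a submersion there. Given any $v$, there are $\varepsilon>0$ and a regular $p_2$ near $p_1$ with $F(p_2)=F(p_1)+\varepsilon v$. Subtract the two networks and divide the coefficients by $\varepsilon$. This gives a point $p$ with $k_*$ centres and $F(p)=v$. The derivative $dF(p)$ is onto, because the parameters inherited from $p_2$ already give rank $N$.

In suitable coordinates near $p$, the map $F$ is a projection. Since the non-regular points form a null set, almost every point near $v$ has a regular preimage. Countably many such neighbourhoods cover $\mathbb R^N$. ∎

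By (5), $m_*+2d\le N$. At a regular point with $k_*$ centres, $dF$ is therefore injective on each coordinate subspace in which only $\alpha$ and two centres vary. By continuity of $dF$, we can cover these points by countably many open balls $U$, with closures in the regular set, on which

$$|F(p)-F(\tilde p)|\gtrsim|p-\tilde p|\quad\text{whenever }p,\tilde p\in U\text{ differ only in }\alpha\text{ and in at most two centres.}\tag{6}$$

On $U$, the map $F$ is also Lipschitz and bounded away from zero. By Lemma 1, it suffices to fix one $U$ and treat almost every $y$ with $y_1\in F(U)$.

### A.2 The traps

For small $h>0$, let

$$T_h=\{S\in\Omega^{k_*}:\ |F(S,\alpha)-y_1|<h\text{ for some }\alpha\text{ with }(S,\alpha)\in U\}.$$

We enlarge this set so that it cannot be entered by a death or a merge. Let $\mathcal W_k$ consist of the $k_*\times k$ matrices with entries in $\{0,1,\frac12,\frac14,\dots\}$, row sums equal to one, and at most one non-zero entry in each column. It is empty for $k<k_*$.

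The set $\mathcal W_k$ is finite. Indeed, the smallest non-zero entry of a row is either $1$ or occurs at least twice. Combining two copies and using induction shows that it is at least $2^{1-k}$.

Regarding $\mu$ as a $k\times d$ matrix, define

$$A_h=\{\theta:\ W\mu\in T_h\text{ for some }W\in\mathcal W_k\}.$$

These sets decrease as $h$ decreases.

**Lemma 2** *If $y_1\in F(U)$ and $\pi$ is proper, then $\pi(A_h)\gtrsim h^{2a}$ for small $h$.*

**Proof.** Since $F$ is a submersion on $U$, the set $\{p\in U:|F(p)-y_1|<h\}$ has volume $\gtrsim h^N$. By (6), each of its sections at fixed $S$ has volume $\lesssim h^{m_*}$. Thus $\operatorname{vol}(T_h)\gtrsim h^{N-m_*}$.

Consider the states with $k=k_*$, $\mu\in T_h$, $\delta_1\in[1/h,2/h]$ and $\delta_\ell\in[1,2]$ for $\ell>1$. They belong to $A_h$ and have prior mass $\gtrsim h^{N-m_*+2a}$. For the first output, (1) gives $Q\lesssim h^2$ and $|\Gamma|\lesssim h^{-2m_*}$, so $L\gtrsim h^{m_*-N}$. The factors for the other outputs are bounded below. ∎

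Now fix $\mu$ and a birth, update or split. Denote its result by $\mu^u$, and let $W$ be a matrix of the above type and of the appropriate size. Then

$$W\mu^u=S_0+wu',$$

where $S_0$ does not depend on $u$. For a birth or an update, $w$ is a column of $W$. For a split, it is the difference of two columns. Hence $w$ has at most two non-zero entries and belongs to a fixed finite set.

Let $\Sigma_h(\mu)$ be the union, over the finitely many moves and matrices with $w\neq0$, of the sets

$$\{v:\ |F(S_0+wu',\alpha)-v|<h\text{ for some }u,\alpha\text{ with }(S_0+wu',\alpha)\in U\}.\tag{7}$$

The set $\Sigma_h(\mu)$ does not depend on $y$. Put $B_h=\{\theta:y_1\in\Sigma_h(\mu)\}$. Then $A_h\subset B_h$, as one sees by updating a centre used by $W$ to its present position.

**Lemma 3** *For a stationary admissible chain, the probability of passing from $A_h^c$ to $A_h$ in one iteration is $\lesssim h^d\pi(B_h)$.*

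**Proof.** Consider a single step from $\theta\notin A_h$ to a state of $A_h$, and let $W$ witness the membership of the new state. The centres must have changed.

The step is not a death, since inserting a zero column in $W$ would show that $\theta\in A_h$. It is not a merge, since we could replace the column of the merged centre by two copies of half that column.

It is therefore a birth, update or split. Moreover $w\ne0$. Otherwise, either the new centre has a zero column, or the two split centres have equal columns, which we can add together. In both cases it would follow that $\theta\in A_h$.

Consequently $\theta\in B_h$. For each move and each $W$, (6) shows that the values of $u$ with $S_0+wu'\in T_h$ form a set of diameter $\lesssim h$. By property 3, the conditional probability of the step is $\lesssim h^d$. Use property 1 and sum over the $J$ steps. ∎

**Lemma 4** *For almost every $y$, we have $\bar\pi_y(B_h)\lesssim n^2h^{2a}$ for $h=2^{-n}$ and all large $n$.*

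**Proof.** Set $q=N-m_*-d$. By (5), $q>2a$. We first show that every ball $B$ of radius $\rho$ satisfies

$$\operatorname{vol}(\Sigma_h(\mu)\cap B)\lesssim h^q\rho^{N-q},\tag{8}$$

uniformly in $\mu$. This is immediate if $\rho\le h$. Otherwise, consider one of the sets (7). The parameters that contribute to its intersection with $B$ lie in an affine space of dimension $m_*+d$, and by (6) they have diameter $\lesssim\rho$. They can be covered by $\lesssim(\rho/h)^{m_*+d}$ sets of diameter $h$. Each of these contributes volume $\lesssim h^N$, since $F$ is Lipschitz. This proves (8).

An isotropic Gaussian density is a mixture of indicators of concentric balls. Hence (8) shows that a Gaussian vector with covariance $2\sigma^2I$, and any mean, lies in $\Sigma_h(\mu)$ with probability $\lesssim(h/\sigma)^q$. Since $\Gamma\succeq I$, convolution gives the same bound for covariance $2\sigma^2\Gamma$.

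For small $h$, all the sets $\Sigma_h(\mu)$ lie in one shell, on which $Q\gtrsim(1+\delta)^{-2}$. Also,

$$\mathcal N(v;0,\sigma^2\Gamma)=2^{N/2}e^{-Q/(4\sigma^2)}\,\mathcal N(v;0,2\sigma^2\Gamma).$$

It follows that

$$\int_{\Sigma_h(\mu)}L\,dv\lesssim\int_0^\infty\exp\Big(-\frac{1}{C\sigma^2(1+\delta)^2}\Big)\Big(\frac h\sigma\Big)^q\frac{d\sigma}\sigma\lesssim\big((1+\delta)h\big)^q.$$

By (3), the left side is also bounded by a constant. The prior density of $\delta_1$ is proportional to $\delta_1^{-2a-1}e^{-b/\delta_1^2}$, and $q>2a$. Using (3) for the remaining outputs, we obtain for each shell $\mathcal S$

$$\int_{\mathcal S\times\dots\times\mathcal S}\bar\pi_y(B_h)\,dy\lesssim\int\min\{1,((1+\delta_1)h)^q\}\,dp_0\lesssim h^{2a}.$$

Thus $\sum_nn^{-2}2^{2an}\bar\pi_y(B_{2^{-n}})$, summed over large $n$, is finite for almost every $y$. ∎

The exceptional data sets in Lemmas 1 and 4 do not depend on the sampler.

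### A.3 Completion of the proofs

**Proof of Theorem 1.** Let $h=2^{-n}$ and $i_n=\lfloor h^{-d}n^{-4}\rfloor$. For $\theta\notin A_h$, let $e_n(\theta)$ be the probability that the chain started at $\theta$ visits $A_h$ within $i_n$ iterations. Set $e_n=0$ on $A_h$. Lemmas 3 and 4 give

$$\pi(e_n)\lesssim i_n\,h^{d+2a}n^2\le h^{2a}n^{-2}.\tag{9}$$

Hence $\sum_n2^{2an}e_n(\theta)<\infty$ for almost every $\theta$, and so $e_n(\theta)=o(h^{2a})$.

Furthermore, $\pi(A_h)\le\pi(B_h)\to0$ and the sets $A_h$ are nested. Almost every $\theta$ is therefore outside $A_h$ for all large $n$. For such $\theta$ and $n$, and all $i\le i_n$, Lemma 2 gives

$$\|K^i(\theta,\cdot)-\pi\|_{TV}\ge\pi(A_h)-e_n(\theta)\gtrsim h^{2a}.$$

Given a large $i$, choose the least $n$ with $i_n\ge i$. Then $h^{-d}\lesssim i\log^4i$. ∎

**Proof of Corollary 1.** At stationarity, entering $A_h$ and leaving $A_h$ in one iteration have equal probabilities. By Lemma 2 and the calculation in (9), the chain spends its first $i_n$ iterations in $A_h$ with probability $\gtrsim h^{2a}$. On this event, $\hat p_P(j)=0$ for $j<k_*$ and $P\le i_n$, whereas $\pi(k=j)>0$. Choose the least $n$ with $i_n\ge P$. ∎

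**Proof of Corollary 2.** The factor $L$ becomes $|\Gamma|^{-1/2}(\epsilon+Q)^{-(N+\epsilon)/2}$. Since $0\le Q\le|y_\ell|^2$, this is comparable to $|\Gamma|^{-1/2}(\epsilon+Q)^{-N/2}$, uniformly for $\epsilon\le1$.

The new unnormalised posterior is thus $\lesssim\bar\pi_y$. Its total mass is bounded below, as one sees by restricting all $\delta_\ell$ to $[1,2]$. Lemmas 3 and 4 therefore hold uniformly in $\epsilon$. The proof of Lemma 2 holds uniformly for $h\ge\sqrt\epsilon$.

Take $h=2^{-n}\in[\sqrt\epsilon,2\sqrt\epsilon)$ and start from the posterior conditioned on $A_h$. The chain leaves $A_h$ within $i$ iterations with probability $\lesssim ih^dn^2$, while the posterior mass of $A_h$ tends to zero with $\epsilon$. Some initial point thus has error above $1/2$ whenever $i$ is below a small constant times $h^{-d}n^{-2}$. ∎

## Appendix B: Proof of the upper bound

In this appendix $c=1$ and $4a\le d(d+2)$. We write $z=(k,\mu,\sigma,\alpha)$. The plan is to leave each funnel by increasing the noise level and the residual together, and then to delete the centres one by one.

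### B.1 Two properties of almost every data set

We use the following result [17, Theorem 5.5 and Proposition 5.8]. For the simultaneous treatment of several subsets, see also [18, Corollary 3.2.12 and Remark 3.2.13].

**Bi-Lipschitz triviality.** *Let $\mathcal K$ be a compact globally subanalytic set, and let $X^1,\dots,X^p$ be globally subanalytic subsets of $\mathbb R^N\times\mathcal K$, with fibres $X^j_y\subset\mathcal K$. For almost every $y\in\mathbb R^N$, there are a closed ball $B$ centred at $y$ and a bi-Lipschitz homeomorphism $(\tilde y,v)\mapsto(\tilde y,H_{\tilde y}(v))$ of $B\times\mathcal K$ that maps $B\times X^j_y$ onto $X^j\cap(B\times\mathcal K)$ for every $j$.*

**Lemma 5** *Fix $x$ and $k\ge1$. For almost every $y$, there are a closed ball $B$ centred at $y$, a measure space $(V,\omega)$ and a measurable map $(\tilde y,v)\mapsto(\mu(\tilde y,v),\alpha(\tilde y,v))$ from $B\times V$ to $\Omega^k\times\mathbb R^m$ such that:*

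*(a) $F(\mu(\tilde y,v),\alpha(\tilde y,v))=\tilde y$;*

*(b) uniformly in $v$, the map $\mu(\cdot,v)$ is Lipschitz and $1+|\alpha(\tilde y,v)|\asymp1+|\alpha(y,v)|$;*

*(c) the image of $d\tilde y\,\omega(dv)$ is comparable to $(1+|\alpha|)^{-2a-m}d\mu\,d\alpha$ restricted to $F^{-1}(B)$.*

**Proof.** Set $\eta=\alpha/(1+|\alpha|)$. Then $1-|\eta|=(1+|\alpha|)^{-1}$ and $d\alpha=(1+|\alpha|)^{m+1}d\eta$. Let $\tilde F(\mu,\eta)=F(\mu,\alpha)$, on the open set where $0<|\eta|<1$ and the centres are interior to $\Omega$ and differ from the inputs. This map is analytic and globally subanalytic. So is $\mathcal J=\det(I+d\tilde F'\,d\tilde F)^{1/2}\ge1$.

Take $\mathcal K=\Omega^k\times\{|\eta|\le1\}\times[0,1]$ and

$$X=\{(\tilde F(\mu,\eta),\mu,\eta,s):\ 0<s<1/\mathcal J(\mu,\eta)\}\subset\mathbb R^N\times\mathcal K.$$

By the area formula, the Hausdorff measure of the manifold $X$ projects to $d\mu\,d\eta$.

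Apply bi-Lipschitz triviality to $X$ and to the subset $\{|\eta|=1\}$. By Sard's theorem, we may also assume that $y$ is a regular value of $\tilde F$. Put $V=X_y$. If $V$ is empty, then $F^{-1}(B)$ is null and there is nothing to prove. Otherwise $V$ is a manifold of dimension $\dim X-N$. Read $(\mu,\alpha)$ from $H_{\tilde y}(v)$.

Property (a) and the Lipschitz bound are immediate. The distance in $\mathcal K$ to $\{|\eta|=1\}$ is $1-|\eta|$. The maps $H_{\tilde y}$ preserve this distance up to constant factors, which proves the rest of (b).

A bi-Lipschitz map changes Hausdorff measure by bounded factors. The image of $d\tilde y\,d\operatorname{vol}_V$ is therefore comparable to $d\mu\,d\eta$ on $\tilde F^{-1}(B)$. In view of (b), property (c) holds with

$$\omega(dv)=(1+|\alpha(y,v)|)^{1-2a}\,d\operatorname{vol}_V(v).\qquad∎$$

The cost of the path starting at $z$ will be controlled by

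$$G(z)=(1+|\alpha|/\sigma)^d\,(1+|\alpha|)^2\,(1+|y-D\alpha|/\sigma)^2 .$$

**Lemma 6** *For almost every data set, $\pi(G^\gamma\,\mathbb I_{k\ge1})<\infty$ for every $0<\gamma<2a/d$.*

**Proof.** We first claim that, for almost every $x$, the one-centre matrix $D(u)$ has rank $d+2$ for every $u$. Its first $d+1$ columns are independent for almost every $x$. A failure then requires an affine function $A$ with $\Phi(x_t-u)=A(x_t)$ for all $t$.

Restrict $x$ and $u$ to bounded boxes. For each $(u,A)$, the solution set of $\Phi(\cdot-u)=A$ has dimension at most $d-1$. The globally subanalytic set of failing triples $(u,A,x)$ thus has dimension at most $2d+1+N(d-1)<Nd$. Its projection to $x$ is null, which proves the claim.

By compactness of $\Omega$, the $(d+2)$-th largest singular value of $D(\mu)$ is bounded below over all $\mu$ with $k\ge1$. For independent standard Gaussian vectors $\xi$ and $n$, it follows that

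$$\sup_{\theta:\,k\ge1}\mathbb E\,|D\xi+n/\delta|^{-p}<\infty\qquad(0<p<d+2).\tag{10}$$

Now integrate the unnormalised joint posterior over $y$ in a shell $\mathcal S$, and substitute $\alpha=\sigma\delta\xi$ and $y=\sigma(\delta D\xi+n)$. The resulting measure is $p_0(d\theta)\,\mathcal N(d\xi)\,\mathcal N(dn)\,d\sigma/\sigma$, restricted to $y\in\mathcal S$. Since $|\alpha|=|y||\xi|/|D\xi+n/\delta|$, we have

$$G\lesssim(1+\delta)^d(1+|\xi|)^{d+2}(1+|n|)^2\big(1+|D\xi+n/\delta|^{-1}\big)^2 .$$

This bound does not involve $\sigma$, and the integral over $\sigma$ is constant. As $2\gamma<4a/d\le d+2$, Hölder's inequality and (10) bound the integral of $G^\gamma$ at fixed $\theta$ by $C(1+\delta)^{d\gamma}$. This is $p_0$-integrable because $d\gamma<2a$. Apply Fubini's theorem for countably many shells and values of $\gamma$. ∎

### B.2 A weak Poincaré inequality

Fix data for which $\pi$ is proper and Lemmas 5 and 6 hold. We may also assume that the matrix $D_0$ of the model $k=0$ has full rank, and that $y$ is outside its column space. Choose $r>0$ smaller than $1$, $|y|/2$, the distance from $y$ to that column space, and the radii in Lemma 5. Define

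$$O=\{z:\max(\sigma,|y-D\alpha|)>r/2\},\qquad I_k=\{z\text{ of order }k:\max(\sigma,|y-D\alpha|)\le r\}.$$

The sets $O,I_1,\dots,I_{k_{\max}}$ cover the space. Let $\nu$ be the law under which $k=0$ and $(\Lambda,\delta)$ is uniform on $[1,2]^2$. Then $\nu\lesssim\pi$.

Write the reference kernel as $K=(I+K_0)/2$. In one iteration of $K_0$, let $\theta^0\sim\pi$ be the initial state, $\theta^1$ the state after the move, $z$ the intermediate draw and $\theta^2$ the final state. For a bounded function $f$ of $\theta$, put

$$\mathcal E(f)=\mathbb E(f(\theta^0)-f(\theta^2))^2=2\langle f,(I-K_0)f\rangle_\pi,\qquad g(z)=\pi(f\mid z).$$

Given $z$, the state $\theta^2$ is independent of $(\theta^0,\theta^1)$. Hence $\mathcal E(f)=\mathbb E(f(\theta^0)-g)^2+\mathbb E(f(\theta^2)-g)^2$. Both $(\theta^1,z)$ and $(\theta^2,z)$ have law $\pi$, so

$$\pi((f-g)^2)\le\mathcal E(f),\qquad\mathbb E(f(\theta^0)-f(\theta^1))^2\le2\mathcal E(f),\qquad\mathbb E(f(\theta^1)-f(\theta^2))^2\le2\mathcal E(f).\tag{11}$$

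Let $\|\mu\|=\max_j|\mu_j|$. For $k\ge1$, $\delta\ge1$ and $\Lambda\in[1,2]$, define

$$e(\theta)=\delta^{(k-1)d}\int_{\tilde\mu\in\Omega^k,\ \|\tilde\mu-\mu\|\le2/\delta}\big(f(\theta)-f(k,\tilde\mu,\Lambda,\delta)\big)^2d\tilde\mu,$$

and set $e=0$ elsewhere.

**Lemma 7** *We have $\pi(e)\lesssim\mathcal E(f)$. Moreover, let $\theta_s=(k,\mu(s),\Lambda,\delta)$, $s\in[0,1]$, with $k,\Lambda,\delta$ as above. If $\mu(\cdot)$ is $(\rho/\delta)$-Lipschitz and $\rho\ge1$, then*

$$(f(\theta_0)-f(\theta_1))^2\lesssim\rho^2\delta^d\Big(e(\theta_0)+e(\theta_1)+\int_0^1e(\theta_s)\,ds\Big).$$

**Proof.** If $\|\tilde\mu-\mu\|\le2/\delta$, then $\delta\|D(\tilde\mu)-D(\mu)\|\lesssim1$. Since $v'\Gamma v=|v|^2+|\delta D'v|^2$, the two matrices $\Gamma$ are comparable as quadratic forms. By (2), the two posterior densities are comparable.

In the integral $\pi(e)$, pass from $\mu$ to $\tilde\mu$ one centre at a time and apply the Cauchy–Schwarz inequality. Each resulting term involves two states $\vartheta,\tilde\vartheta$ that differ in one centre. The other $k-1$ centre variables range over a volume $\lesssim\delta^{-(k-1)d}$. The term is therefore at most a constant times

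$$\int\min\{\pi(\vartheta),\pi(\tilde\vartheta)\}\,(f(\vartheta)-f(\tilde\vartheta))^2\,d\vartheta\,d\tilde\mu_j ,$$

taken over $\Lambda\in[1,2]$. By the definition of the update move and (11), this is $\lesssim\mathcal E(f)$.

Next, suppose that $\vartheta$ and $\tilde\vartheta$ share $(k,\Lambda,\delta)$ and that their centres are within $1/\delta$. Compare both values of $f$ with those on the ball of radius $1/\delta$ in $\Omega^k$ about the centres of $\vartheta$. This ball has volume $\gtrsim\delta^{-kd}$, so

$$(f(\vartheta)-f(\tilde\vartheta))^2\lesssim\delta^d(e(\vartheta)+e(\tilde\vartheta)).$$

Divide $[0,1]$ into $\lceil2\rho\rceil$ equal intervals. In each, select a point where $e(\theta_s)$ is at most its average over that interval. Add the two end points. Successive points have centres within $1/\delta$, and the Cauchy–Schwarz inequality along this sequence proves the second claim. ∎

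**Lemma 8** *There is $\varepsilon>0$ such that the refresh kernel dominates $\varepsilon\nu$ from every state with $k=0$. Furthermore, $\pi(\mathbb I_O\,(g-\nu(f))^2)\lesssim\mathcal E(f)$.*

**Proof.** Given $\theta$, we have $\sigma=\sqrt Q/\chi$, where $\chi^2$ is chi-squared with $N$ degrees of freedom. Given also $\sigma$, the vector $\alpha/\sigma$ is Gaussian with covariance $M_\delta=(D'D+\delta^{-2}I)^{-1}$ and mean $M_\delta D'y/\sigma$.

When $k=0$, we have $Q\ge r^2$ and $M_\delta\preceq(D_0'D_0)^{-1}$. Thus $|\alpha|/\sigma\le C$ with probability at least $1/2$, uniformly in $\delta$. Given any $z$,

$$\delta^2\sim\mathcal{IG}\big(a+m/2,\ b+|\alpha|^2/(2\sigma^2)\big),\tag{12}$$

and $\Lambda$ is independent of $\delta$, with a positive continuous density depending only on $k$. This proves the first claim. Together with (11), it gives

$$\pi\big(\mathbb I_{k=0}\,(f-\nu(f))^2\big)\lesssim\mathcal E(f).\tag{13}$$

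For general $k$, the residual $y-D\alpha$ given $(\theta,\sigma)$ has law $\mathcal N(\Gamma^{-1}y,\sigma^2(I-\Gamma^{-1}))$. Also $|\Gamma^{-1}y|\le\sqrt Q$. With an independent standard Gaussian vector $\xi$, we can therefore write

$$\max(\sigma,|y-D\alpha|)\le\sqrt Q\,\big(1+(1+|\xi|)/\chi\big).$$

The factor in brackets exceeds $s$ with probability $\lesssim s^{-N}$. Hence $\pi(O\mid\theta)\lesssim Q^{N/2}$. By (2), the $\theta$-marginal of $\pi$ restricted to $O\cap\{\Lambda\in[1,2]\}$ is at most a constant times

$$\varpi(\theta)=\mathbb I_{\Lambda\in[1,2]}\;p_0(\theta)\,|\Gamma|^{-1/2}.$$

Since $\pi(\Lambda\in[1,2]\mid z)\gtrsim1$, the first inequality in (11) gives

$$\pi(\mathbb I_O\,(g-\nu(f))^2)\lesssim\mathcal E(f)+\varpi((f-\nu(f))^2).$$

We have $\varpi\lesssim\pi$, because $Q\le|y|^2$. Let $\theta^-$ be $\theta$ with its last centre deleted. Deletion decreases $|\Gamma|$, so $\varpi(\theta)\lesssim\varpi(\theta^-)$. In particular $\varpi(\theta)\lesssim\min\{\pi(\theta),\pi(\theta^-)\}$. The death move and (11) now give

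$$\int_{k\ge1}\varpi(\theta)\,(f(\theta)-f(\theta^-))^2\,d\theta\lesssim\mathcal E(f).$$

Consequently, the numbers $E_j=\varpi(\mathbb I_{k=j}(f-\nu(f))^2)$ satisfy $E_j\lesssim\mathcal E(f)+E_{j-1}$. By (13), $E_0\lesssim\mathcal E(f)$. Induction up to $k_{\max}$ completes the proof. ∎

**Proposition 1** *For every $0<\gamma<2a/d$, all bounded $f$ and all $T>0$,*

$$\pi\big((f-\nu(f))^2\big)\lesssim T\,\mathcal E(f)+T^{-\gamma}\|f\|_\infty^2 .$$

**Proof.** By (11) and Lemma 8, it remains to bound the integral of $(g-\nu(f))^2$ over $I_k$, for each $k\ge1$.

*Coordinates.* After integrating out $\delta$ and $\Lambda$, the posterior density of $z$ at fixed $k$ is proportional to

$$\sigma^{2a-N-1}\,e^{-|y-D\alpha|^2/(2\sigma^2)}\,(2b\sigma^2+|\alpha|^2)^{-a-m/2}.$$

On $I_k$ we have $|D\alpha|\ge|y|/2$, so $|\alpha|\gtrsim1$. The last factor is then comparable to $(1+|\alpha|)^{-2a-m}$. Apply Lemma 5 with $\tilde y=y+\sigma w$, and call the resulting state $z(v,w,\sigma)$. The restriction of $\pi$ to $I_k$ is comparable to the image of

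$$\kappa=\omega(dv)\;e^{-|w|^2/2}dw\;\sigma^{2a-1}d\sigma\quad\text{on }\{\sigma\max(1,|w|)\le r\}.$$

*Paths.* Let $z_\lambda=z(v,w,\lambda\sigma)$, which is defined for $1\le\lambda\le r/(\sigma\max(1,|w|))$. For fixed $\lambda$, a change of scale shows that

$$\text{the image of }\kappa\text{ under }z_\lambda\text{, where defined, is }\lesssim\lambda^{-2a}\pi.\tag{14}$$

Let $n=n(w,\sigma)$ be the largest integer for which $z_{2^n}$ is defined. Then $z_{2^n}\in O$. Sum (14) over the possible values of $n$ and use Lemma 8 to obtain

$$\int(g(z_{2^n})-\nu(f))^2\,d\kappa\lesssim\mathcal E(f).\tag{15}$$

*One stage of a path.* Put $R=1+|\alpha(y,v)|$. By Lemma 5(b), $|\alpha|\asymp R$ along the path. Enlarge $\kappa$ by independent variables $\zeta$ and $\Lambda$, uniform on $[1,2]$. For $0\le l<n$ and $s\in[0,1]$, define

$$\delta_l=\frac{\zeta R}{2^l\sigma}\ge1,\qquad z_{l,s}=z_{2^l(1+s)},\qquad\theta_{l,s}=(k,\mu(z_{l,s}),\Lambda,\delta_l).$$

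At $z_{l,s}$, the scale parameter in (12) is comparable to $(R/(2^l\sigma))^2$. Given $(v,w,\sigma)$, the law of $(\Lambda,\delta_l)$ is therefore at most a constant times its posterior given $z_{l,s}$. By (14), for each fixed $l$ and $s$,

$$\text{the image of }\kappa\text{ on }\{l<n\}\text{ under }(\theta_{l,s},z_{l,s})\text{ is }\lesssim\pi,\tag{16}$$

with a constant independent of $l$ and $s$.

As $s$ varies, the centres move at speed $\lesssim2^l\sigma|w|\lesssim R|w|/\delta_l$. Lemma 7 thus applies with $\rho=CR(1+|w|)$, and $\rho^2\delta_l^d\lesssim G(z_1)$. On the set $\{G(z_1)\le T\}$, we get

$$(g(z_{l,0})-g(z_{l,1}))^2\lesssim\sum_{s\in\{0,1\}}\Big[(g(z_{l,s})-f(\theta_{l,s}))^2+T\,e(\theta_{l,s})\Big]+T\int_0^1e(\theta_{l,s})\,ds.$$

Let $T\ge2$. By (16), (11) and Lemma 7, the $\kappa$-integral of the right side over $\{l<n\}$ is $\lesssim T\mathcal E(f)$.

*Summation.* If $G(z_1)\le T$, then $\sigma\gtrsim T^{-1/d}$, and so $n\lesssim\log T$. The Cauchy–Schwarz inequality over the stages gives

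$$\int_{G(z_1)\le T}(g(z_1)-g(z_{2^n}))^2\,d\kappa\lesssim T\log^2T\;\mathcal E(f).$$

Choose $\gamma<\gamma_1<2a/d$. By Lemma 6, $\kappa(G(z_1)>T)\lesssim T^{-\gamma_1}$. Combining these estimates with (15) yields

$$\pi\big((f-\nu(f))^2\big)\lesssim T\log^2T\;\mathcal E(f)+T^{-\gamma_1}\|f\|_\infty^2.$$

Taking $T\log^2T$ as the new parameter proves the claim for large $T$. For bounded $T$ the claim is trivial. ∎

### B.3 Proof of Theorem 2

Fix $0<\gamma<2a/d$. We begin with the usual consequence of a weak Poincaré inequality. Let $A$ be a contraction of both $L^2(\pi)$ and $L^\infty(\pi)$. Suppose that

$$\|f\|_2^2\lesssim T\langle f,(I-A)f\rangle+T^{-\gamma}\|f\|_\infty^2\qquad(T>0)\tag{17}$$

on an $A$-invariant space of bounded functions. For $\bar A=(I+A)/2$, expanding the square gives

$$\|f\|_2^2-\|\bar Af\|_2^2\ge\tfrac12\langle f,(I-A)f\rangle .$$

If $\|f\|_\infty\le1$ and $u_i=\|\bar A^if\|_2^2$, optimising $T$ in (17) gives $u_i-u_{i+1}\gtrsim u_i^{1+1/\gamma}$. Hence

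$$\|\bar A^if\|_2\lesssim i^{-\gamma/2}\|f\|_\infty.\tag{18}$$

*Starting from $\nu$.* By Proposition 1, (17) holds for $K_0$ and its adjoint on functions of mean zero. Since $d\nu/d\pi$ is bounded, (18) gives, for $\|f\|_\infty\le1$,

$$|\nu K^i(f)-\pi(f)|=\Big|\Big\langle(K^*)^{\lfloor i/2\rfloor}\Big(\frac{d\nu}{d\pi}-1\Big),\,K^{\lceil i/2\rceil}(f-\pi(f))\Big\rangle\Big|\lesssim i^{-\gamma}.\tag{19}$$

*Starting from a point.* Let $s(\theta)$ be $\varepsilon$ times the probability that the move step from $\theta$ ends with $k=0$. Then $\pi(s)=\varepsilon\pi(k=0)>0$. By Lemma 8,

$$\hat K(\theta,\cdot)=K_0(\theta,\cdot)-s(\theta)\nu$$

is a sub-Markov kernel. Since $\pi\hat K=\pi-\pi(s)\nu$, both $\hat K$ and its adjoint are contractions of $L^2(\pi)$ and $L^\infty(\pi)$. Expanding the square gives

$$2\langle f,(I-\hat K)f\rangle=\iint\pi(d\theta)\hat K(\theta,d\tilde\theta)\,(f(\theta)-f(\tilde\theta))^2+\pi(sf^2)+\pi(s)\nu(f^2).$$

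The right side is at least $\mathcal E(f)/2$, and it is also at least $\pi(s)\nu(f)^2$. Proposition 1 therefore gives (17) for $\hat K$ and its adjoint, on all bounded functions.

Write $K=\frac12(I+\hat K)+\frac12\,s\otimes\nu$, and let $\tau$ be the first iteration at which the second component is used. Splitting the power between the operator and its adjoint, as in (19), we find

$$\mathbb P_\pi(\tau>i)=\Big\langle1,\Big(\frac{I+\hat K}2\Big)^i1\Big\rangle\lesssim i^{-\gamma}.$$

This holds for every $\gamma<2a/d$. Hence $\mathbb E_\theta\tau^\gamma<\infty$ for all such $\gamma$ and almost every $\theta$.

At time $\tau$ the chain restarts from $\nu$. By (19) and Markov's inequality,

$$\|K^i(\theta,\cdot)-\pi\|_{TV}\le\mathbb P_\theta(\tau>i/2)+\sup_{j\ge i/2}\|\nu K^j-\pi\|_{TV}\le C(\theta,\gamma)\,i^{-\gamma}.$$

Letting $\gamma$ increase to $2a/d$ and using Theorem 1 completes the proof. ∎

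## References

[1] Green, P.J. (1995) Reversible jump Markov chain Monte Carlo computation and Bayesian model determination. *Biometrika* **82**:711-732.

[2] Holmes, C.C. & Mallick, B.K. (1998) Bayesian radial basis functions of variable dimension. *Neural Computation* **10**:1217-1233.

[3] Andrieu, C., de Freitas, J.F.G. & Doucet, A. (2000) Robust full Bayesian methods for neural networks. *Advances in Neural Information Processing Systems* **12**:379-385.

[4] Roodaki, A., Bect, J. & Fleury, G. (2011) Note on the computation of the Metropolis-Hastings ratio for birth-or-death moves in trans-dimensional MCMC algorithms for signal decomposition problems. arXiv:1111.6245.

[5] Qin, Q. (2023) Geometric ergodicity of trans-dimensional Markov chain Monte Carlo algorithms. arXiv:2308.00139.

[6] Andrieu, C., de Freitas, N. & Doucet, A. (2000) Reversible jump MCMC simulated annealing for neural networks. *Proceedings of the 16th Conference on Uncertainty in Artificial Intelligence*, 11-18.

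[7] Roberts, G.O. & Tweedie, R.L. (1996) Geometric convergence and central limit theorems for multidimensional Hastings and Metropolis algorithms. *Biometrika* **83**:95-110.

[8] Neal, R.M. (2003) Slice sampling. *The Annals of Statistics* **31**:705-767.

[9] Beskos, A., Roberts, G., Thiery, A. & Pillai, N. (2018) Asymptotic analysis of the random walk Metropolis algorithm on ridged densities. *The Annals of Applied Probability* **28**:2966-3001.

[10] Lawler, G.F. & Sokal, A.D. (1988) Bounds on the $L^2$ spectrum for Markov chains and Markov processes: a generalization of Cheeger's inequality. *Transactions of the American Mathematical Society* **309**:557-580.

[11] Blekherman, G. & Teitler, Z. (2015) On maximum, typical and generic ranks. *Mathematische Annalen* **362**:1021-1031.

[12] Diaconis, P. & Stroock, D. (1991) Geometric bounds for eigenvalues of Markov chains. *The Annals of Applied Probability* **1**:36-61.

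[13] Röckner, M. & Wang, F.-Y. (2001) Weak Poincaré inequalities and $L^2$-convergence rates of Markov semigroups. *Journal of Functional Analysis* **185**:564-603.

[14] Andrieu, C., Lee, A., Power, S. & Wang, A.Q. (2022) Comparison of Markov chains via weak Poincaré inequalities with application to pseudo-marginal MCMC. *The Annals of Statistics* **50**:3592-3618.

[15] Nummelin, E. (1978) A splitting technique for Harris recurrent Markov chains. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* **43**:309-318.

[16] Gao, M., Roberts, G.O. & Wang, A.Q. (2026) Weak Poincaré inequalities for two-component deterministic-scan Metropolis-within-Gibbs samplers. arXiv:2602.14692.

[17] Valette, G. (2021) Regular vectors and bi-Lipschitz trivial stratifications in o-minimal structures. arXiv:2110.05759.

[18] Valette, G. (2025) On subanalytic geometry. arXiv:2507.23622.

[19] Wendland, H. (2005) *Scattered Data Approximation*. Cambridge: Cambridge University Press.
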